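# Flow Matching Learns a Twin of the Data: Distribution-Level Guarantees without an Accurate Velocity

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution-level guarantees for diffusion, flow matching and Terminal Velocity Matching (TVM) compare the training loss with the Bayes risk. They are informative only if the network is close to the true velocity field, which can be impossible for every efficient network. We prove guarantees in which the Bayes risk is replaced by the loss of a larger network.

Our main tool is a complete class theorem for efficient denoisers. At polynomial cost and without data, any denoiser can be improved at every data point by its squared Hellinger distance from being exact for some distribution. Consequently, a network that more compute cannot improve is nearly the true velocity field of a *twin*. This is a distribution that discriminators of comparable size cannot tell from the data, and whose entropy is essentially at least that of the data. The result needs no smoothness, holds for all bounded data, and has a converse.

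For Lipschitz networks the overhead is independent of dimension. We bound the FID of a one-step TVM generator by its loss minus the best flow matching loss of a network larger by a dimension-free factor. For every data distribution, that enlargement helps appreciably at only a dimension-free number of dyadic model sizes.

## 1 Introduction

*What does a flow matching model learn when it cannot learn the velocity field?* Guarantees for diffusion samplers (Chen et al., 2023; Benton et al., 2024) and flow maps (Boffi et al., 2025) start from a small $L^2$ error against the true field. TVM (Zhou et al., 2025) bounds the Wasserstein error of a one-step generator by its training loss plus a constant, and that constant is minus a Bayes risk.

These bounds need a network that nearly attains the Bayes risk. Under cryptographic assumptions this can be out of reach (Song, 2024), and there is little reason to expect it for images or video. What practitioners observe is how the loss falls as models grow, and how well a fixed network, such as the one behind FID, separates samples from data.

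We show that the first quantity controls the second, and also determines what the network represents. A generic network is not the velocity field of any distribution, because the true fields at different noise levels constrain one another. We prove that any violation of these constraints can be efficiently converted into a lower loss, on all data distributions at once (Theorem 1). Any successful discriminator can be converted in the same way.

A network whose loss has stopped improving is therefore accurate in the usual $L^2$ sense for its own output distribution, and this distribution is indistinguishable from the data (Theorem 2). Conversely, the loss stops improving whenever the network is accurate for such a distribution (Proposition 3).

We then return to the Lipschitz hypothesis of TVM. Under it, backpropagation replaces Monte Carlo estimation, and the results hold per coordinate with dimension-free overhead (Theorems 5 and 6). The per-coordinate loss is bounded, so it can fall appreciably only a bounded number of times. This gives an FID guarantee at almost every model size, with no reference to the true velocity (Corollary 7).

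## 2 Preliminaries: Flow Matching

Let $x_0\sim p$ and $x_1\sim\mathcal N(0,I_d)$ be independent. Put $x_t=(1-t)x_0+tx_1$ and $v=x_1-x_0$. Flow matching (Lipman et al., 2023) minimizes

$$\mathcal L_{\rm FM}(u)=\int_0^1\mathbb E|u(x_t,t)-v|^2\,dt .$$

We write $\|\cdot\|_2$ for the $L^2$ norm of a random vector, $\mathrm{Ent}$ for differential entropy, and $H^2(\mu,\nu)=1-\int\sqrt{d\mu\,d\nu}$. The letter $C$ denotes sufficiently large absolute constants.

**Networks.** A network of size $N$ is a computation graph with at most $N$ scalar nodes. The nodes are real constants, arithmetic operations, comparisons, Gaussian or uniform draws, $\exp$, square roots, and a fixed list of activations and their derivatives. We always take $N\ge d$.

A network is *differentiable* if it is deterministic and built from $C^1$ nodes whose derivatives are also available as nodes. Backpropagation then computes a vector-Jacobian product with size $CN$ (Baur & Strassen, 1983).

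**Denoising form.** Set $\lambda=(1-t)^2/t^2$ and $y=(1-t)x_t/t^2$. Then $y$ has the law of $\lambda x_0+W_\lambda$, where $W$ is Brownian motion. A velocity $u$ corresponds to the denoiser $m=x_t-tu$, and

$$\tfrac12|m-x_0|^2\,|d\lambda|=\tfrac{1-t}{t}\,|u-v|^2\,dt.$$

Fix a final signal-to-noise ratio $\Lambda$ and a grid $\lambda_j=jh$ with $h=\Lambda/n$. Suppose $|x_0|\le R$. A *denoiser* is a family $m=(m_0,\dots,m_{n-1})$ of Borel maps, possibly randomized, from $\mathbb R^d$ to the ball of radius $R$. As a network it takes $(y,j)$ as input. Its risk at $x$ and its loss are

$$\mathcal R(m,x)=\frac h2\sum_{j<n}\mathbb E\,|m_j(\lambda_jx+W_{\lambda_j})-x|^2,\qquad \mathcal L_p(m)=\mathbb E\,\mathcal R(m,x_0).$$

This is flow matching on a grid with likelihood weighting. We write $\mathcal L_p^*(N)$ and $\mathcal L^*_{\rm FM}(N)$ for the infima of the two losses over networks of size $N$. Randomization does not lower them, since the draws can be fixed.

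**Noising paths.** Let $\mathbb W$ be the law of the Gaussian walk $\omega=(y_0,\dots,y_n)$ with $y_j=W_{\lambda_j}$. A *bridge to $y$* is this walk conditioned on $y_n=y$. For a distribution $\nu$, let $P^\nu$ be the law of a bridge to a sample of $\nu$. Read from $j=n$ down to $j=0$, it is the usual noising of $\nu$.

The exact denoiser of $\nu$, and the error of $m$ on $\nu$, are

$$m_j^\nu(y)=\mathbb E_{P^\nu}\Big[\frac{y_{j+1}-y_j}{h}\,\Big|\,y_j=y\Big],\qquad \mathcal E_\nu(m)=\frac h2\sum_{j<n}\mathbb E_{P^\nu}|m_j(y_j)-m_j^\nu(y_j)|^2 .$$

For $j\ge1$, Tweedie's formula shows that $m^\nu_j(y)-y/\lambda_j$ is the score of $y_j$. Thus $\mathcal E_\nu$ is the standard $L^2$ score error.

Let $p_\Lambda$ be the law of $\Lambda x_0+W_\Lambda$, the rescaled data at the last noise level. The path $(\lambda_jx+W_{\lambda_j})_j$ has density $\exp(\langle x,y_n\rangle-\Lambda|x|^2/2)$ with respect to $\mathbb W$. Given its endpoint, it is therefore a bridge, whatever $x$ is. Hence the data path has law $P:=P^{p_\Lambda}$, and $\mathcal E_{p_\Lambda}(m)$ equals $\mathcal L_p(m)$ minus the Bayes risk.

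**Sampling paths.** A deterministic denoiser generates a path by

$$y_0=0,\qquad y_{j+1}=y_j+h\,m_j(y_j)+\sqrt h\,\xi_j, \tag{1}$$

with independent standard Gaussians $\xi_j$. Call the law of this path $Q$, and the law of its endpoint $q$. The density $Z=dQ/d\mathbb W$ is explicit:

$$\log Z(\omega)=\sum_{j<n}\Big(\langle m_j(y_j),\,y_{j+1}-y_j\rangle-\frac h2|m_j(y_j)|^2\Big). \tag{2}$$

The classical Girsanov argument gives

$$2\,\mathrm{TV}(p_\Lambda,q)^2\le \mathcal E_{p_\Lambda}(m)+hR^2/2. \tag{3}$$

## 3 The Twin of the Data

**Measuring inconsistency.** Generate $\omega\sim Q$, and re-noise its endpoint with a fresh bridge $\omega'$. If the sampler exactly reversed a noising process, the two paths would be exchangeable. Define

$$\ell=\log Z(\omega)-\log Z(\omega'),\qquad \iota(m)=\mathbb E\big[1-\operatorname{sech}(\ell/2)\big]. \tag{4}$$

The integrand lies in $[0,1]$. So $\iota(m)$ can be estimated from the network alone, using a number of path pairs that does not depend on $d$.

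**Theorem 1 (Efficient complete class theorem).** *Let $m$ be any deterministic denoiser.*

*(a) We have $H^2(Q,P^q)\le\iota(m)\le 4\inf_\nu H^2(Q,P^\nu)$.*

*(b) Let $\eta\in(0,1)$ and $n\ge2\Lambda R^2/\eta$. There is a randomized denoiser $m^+$ such that*

$$\mathcal R(m^+,x)\le\mathcal R(m,x)-\iota(m)+\eta\qquad\text{for every }|x|\le R.$$

*It uses no data. It makes $O(n^3d/\eta^5)$ calls to $m$, with $O(d)$ further operations per call.*

The denoiser $m^+$ completes its input to many paths and re-noises each endpoint. It then favors the completions that the model underweights relative to their re-noised copies. Real paths are exchangeable with their copies, so this reweighting costs nothing on data. On generated paths it saves a normalizing constant, and the logarithm of that constant is the gain in risk.

**From loss to distribution.** The same construction turns a discriminator into a lower loss. Combining the two gives our main result. Put $B=d+\Lambda R^2$.

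**Theorem 2 (Twin theorem).** *Let $p$ be any distribution on the ball of radius $R$, and let $m$ be any deterministic denoiser of size $N$. Take $\eta,n$ as in Theorem 1 and $K=Cn^3d/\eta^5$. Suppose that*

$$\delta:=\mathcal L_p(m)-\mathcal L_p^*(KN)+\eta\le1 .$$

*Then the output law $q$ has the following properties.*

*(a) Indistinguishability. Every discriminator $D:\mathbb R^d\to[0,1]$ of size $nN$ satisfies*

$$2\,\big|\mathbb E_{p_\Lambda}D-\mathbb E_qD\big|^2\le\delta.$$

*(b) Accuracy. We have $H^2(Q,P^q)\le\delta$ and $\mathcal E_q(m)\le CB\sqrt\delta$.*

*(c) No collapse. We have $\mathrm{Ent}(q)\ge\mathrm{Ent}(p_\Lambda)-CB\delta^{1/4}$.*

*(d) Uniqueness. If another deterministic denoiser of size $N$ has loss at most $\mathcal L_p^*(KN)+\delta$, then its output law $\tilde q$ satisfies $\mathrm{KL}(q\|\tilde q)\le CB\sqrt\delta$.*

Part (a) has the same leading constant as (3), with the Bayes risk replaced by the loss of a larger network. Parts (b)–(d) are information-theoretic conclusions from a computational hypothesis. In particular, (b) compares $m$ with the true denoiser of $q$, on which no computational restriction is placed.

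Up to polynomial changes in the parameters, having a twin is also sufficient for the loss to stop improving.

**Proposition 3 (Converse).** *Let $m$ be deterministic of size $N\le N'$. Let $\nu$ satisfy $(\mathbb E_\nu|y|^2)^{1/2}\le\Lambda R+\sqrt{\Lambda d}$, as $q$ and $p_\Lambda$ do. Suppose $|\mathbb E_{p_\Lambda}D-\mathbb E_\nu D|\le\varepsilon$ for all $[0,1]$-valued $D$ of size $CnN'$. Then*

$$\mathcal L_p(m)-\mathcal L_p^*(N')\le\mathcal E_\nu(m)+CB\sqrt\varepsilon .$$

**The twin can be far from the data.** Let $p$ be a distribution on $\{\pm1\}^d$ with entropy $o(d)$ that is pseudorandom against polynomial-size networks. Fix $\Lambda$ and let $h$ be inverse polynomial in $d$. Every polynomial-size denoiser has nearly the same loss on $p$ as on the uniform distribution. Coordinatewise $\tanh$ is therefore optimal among them up to a negligible term, and its loss is $\Theta(d)$.

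By the I-MMSE identity (Guo et al., 2005), the Bayes risk of $p$ is at most $hd/2+o(d)$. Thus (3) is vacuous for every efficient network. Theorem 2 applies to $\tanh$, with $\delta$ equal to $\eta$ plus a negligible term.

**One-step generation.** A terminal velocity loss passes the guarantee to a one-step generator. Let $F_j$ be a function of $\xi_0,\dots,\xi_{j-1}$. All the $F_j$ can be outputs of one pass through a causally masked network, whose input is now $nd$ Gaussians. Form the cumulative sums and their velocity residual,

$$Y_j=\sum_{i<j}\big(hF_i+\sqrt h\,\xi_i\big),\qquad \tau=\frac h2\sum_{j<n}\mathbb E|F_j-m_j(Y_j)|^2 .$$

**Corollary 4.** *In the setting of Theorem 2(a), $|\mathbb E_{p_\Lambda}D-\mathbb ED(Y_n)|^2\le\delta+\tau$.*

This bound requires neither an accurate velocity nor a Lipschitz network.

## 4 Practical Challenges

Theorem 2 asks for a small gap in the total loss, against networks larger by a power of $d$. At the scale of images or video, one can only hope for a small gap per coordinate, against moderately larger networks. Lipschitz continuity addresses both issues.

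**Dimension-free overhead.** For Lipschitz networks, one backward pass through one sampled path replaces the Monte Carlo average in Theorem 1.

**Theorem 5 (Dimension-free twin theorem).** *Let $R=\sqrt d$. Let $m$ be a differentiable denoiser of size $N$ with every $m_j$ being $L$-Lipschitz. For any $p$ on the ball, put*

$$\delta=\frac{\mathcal L_p(m)-\mathcal L^*_p(CnN)}{d}+h .$$

*There is a constant $A$, depending only on $L$ and $\Lambda$, such that*

$$\frac{\mathcal E_q(m)}d\le A\sqrt\delta,\qquad \frac{\mathrm{Ent}(p_\Lambda)-\mathrm{Ent}(q)}d\le A\sqrt\delta,\qquad \frac{|\mathbb E_{p_\Lambda}D-\mathbb E_qD|}{\sqrt d}\le A\sqrt\delta .$$

*The last bound holds for every differentiable $1$-Lipschitz $D:\mathbb R^d\to\mathbb R$ of size $N$.*

**An FID bound for TVM.** We now use continuous time and the original TVM model. It consists of a displacement $f_\theta(x,t,s)$, which is $C^1$ in $s$ and vanishes at $s=t$, and a velocity $u_\theta$. Its generator is $G_\theta(x_1)=x_1+f_\theta(x_1,1,0)$. Its objective from the starting time $t=1$ is

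$$\mathcal L_{\rm TVM}(\theta)=\int_0^1\mathbb E\big|\partial_sf_\theta(x_1,1,s)-u_\theta\big(x_1+f_\theta(x_1,1,s),s\big)\big|^2ds+\mathcal L_{\rm FM}(u_\theta). \tag{5}$$

For $L\ge1$, call a differentiable network $u$ *$L$-regular* if

$$\|\nabla_xu\|_{\rm op}\le L,\qquad |u|+|\partial_tu|\le L(\sqrt d+|x|).$$

A *feature map of size $N$* is a differentiable $1$-Lipschitz network $\phi:\mathbb R^d\to\mathbb R^k$ of size $N$, with $k^2\le N$. The quantity $\mathrm{FID}_\phi$ is the squared $2$-Wasserstein distance between the Gaussians fitted to the features of two distributions (Heusel et al., 2017).

**Theorem 6 (Connection to FID).** *Let $p$ be any distribution with $\mathbb E|x_0|^2\le d$, and let $u_\theta$ be $L$-regular of size $N$. For every feature map $\phi$ of size $N$ and every integer $n\ge1$,*

$$\sqrt{\mathrm{FID}_\phi(p,G_\theta)}\le e^L\sqrt{2\big(\mathcal L_{\rm TVM}(\theta)-\mathcal L^*_{\rm FM}(CnN)\big)}+\frac{3L^2e^{2L}\sqrt d}{n}.$$

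Here $n$ appears only in the comparison network. The generator still takes one step.

**Almost every model size.** The drops $\mathcal L^*_{\rm FM}(N)-\mathcal L^*_{\rm FM}(CnN)$ telescope across sizes. For most sizes, the larger network can therefore be removed from the hypothesis.

**Corollary 7.** *Fix $L\ge1$, $\varepsilon\in(0,1)$ and any $p$ with $\mathbb E|x_0|^2\le d$. For all but*

$$O\big(e^{2L}\varepsilon^{-1}(L+\log(1/\varepsilon))\big)$$

*of the sizes $N=d,2d,4d,\dots$, the following holds. If $u_\theta$ is $L$-regular of size $N$ and*

$$\mathcal L_{\rm TVM}(\theta)\le\mathcal L^*_{\rm FM}(N)+\tfrac1{16}e^{-2L}\varepsilon d,$$

*then $\mathrm{FID}_\phi(p,G_\theta)\le\varepsilon d$ for every feature map $\phi$ of size $N$.*

The bound on the number of exceptions depends on neither $d$ nor $p$. The hypothesis says that optimization error, Lipschitz control and the terminal velocity term together cost little, relative to unconstrained flow matching at the same size.

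## 5 Connection to Prior Works

**Terminal Velocity Matching.** Zhou et al. (2025) bound $W_2^2$ by a weighted version of (5) minus its Bayes risk. Theorem 6 keeps their objective and the Lipschitz mechanism, adding a growth and time-regularity condition. It bounds the metric they report and subtracts a loss that finite networks achieve.

**Next-token prediction.** Yao (1982) showed that a distinguisher yields a next-bit predictor. Vadhan & Zheng (2012) related log loss to pseudoentropy. Alvarez-Melis et al. (2022) and Cao & Vempala (2025) turn distinguishers into lower log loss for language models. Theorem 2(a) is the flow matching analogue of these reductions. The counting over model sizes in Corollary 7 follows Błasiok et al. (2024).

An autoregressive network is always the exact predictor of its own output distribution, while a velocity network generally is not. Theorem 1, Theorem 2(b) and the first bound of Theorem 5 overcome this difference, and we know of no earlier versions of them.

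**Complete class theorems.** Admissible decision rules are Bayes or limits of Bayes rules (Wald, 1950). Brown (1971) connected admissibility of Gaussian mean estimators to diffusions. In these results, the dominating rule may be far harder to compute than the original. Theorem 1 shows that, for the risk summed over noise levels, a quantitative improvement is available at polynomial cost.

## 6 Related Works

**Accuracy and hardness.** Yakovlev (2026) proves statistical rates for self-distilled flow maps when the data lie near a smooth low-dimensional surface, a setting in which the true field can be approximated. Song (2024) proves cryptographic hardness of score estimation. Montanari & Vu (2025) give evidence that efficient diffusion samplers can fail on distributions that are easy to sample. By Theorem 2(a), whenever a small discriminator sees such a failure, our loss can still be lowered at polynomial cost. Arora et al. (2017) showed that fooling discriminators does not by itself prevent mode collapse, which motivates our entropy bounds.

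**Consistency and guidance.** Daras et al. (2023) and Lai et al. (2023) penalize inconsistency between noise levels during training. The mean of $\ell$ is a symmetrized KL divergence of the kind used to evaluate approximate inference (Cusumano-Towner & Mansinghka, 2017). Our reweighting is a Doob transform, estimated as in path integral control (Kappen, 2005), and is related to discriminator guidance (Kim et al., 2023). The causal generator in Corollary 4 uses the distillation identity of van den Oord et al. (2018). Pan et al. (2026) train flow maps that take Brownian noise as input.

## 7 Conclusion

A flow matching network that additional compute cannot improve is nearly the exact model of a twin of the data. This gives multi-step and one-step generators distribution-level guarantees without assuming that they approximate the true velocity.

The results concern population losses and do not show that gradient descent finds near-minimizers. The twin is defined at the last noise level, and the gap in Theorem 2 need not become small at polynomial size. Corollary 7 removes the comparison with larger networks, but still requires a Lipschitz network that is competitive at its own size.

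## A Theorems and Derivations

### A.1 Rollouts

Extend paths to continuous time. We write $y(\lambda)$ for the path and $y_j=y(\lambda_j)$, and abbreviate $m_j(y_j)$ to $m_j$. On the cell $[\lambda_j,\lambda_{j+1})$, let

$$dy=m_j\,d\lambda+dW\ \text{ under }Q,\qquad dy=x\,d\lambda+dW\ \text{ under }P_x.$$

The two laws are equivalent because both drifts are bounded. Averaging $P_x$ over $x\sim p$ gives $P$. In integrals over $\lambda$, the index $j$ is that of the current cell.

The *state* at time $\lambda$ is $(\lambda,y_0,\dots,y_j,y(\lambda))$. Put $r=\lambda_{j+1}-\lambda$. A *rollout* from this state sets

$$y_{j+1}=y(\lambda)+r\,m_j+\sqrt r\,\xi$$

with a fresh standard Gaussian $\xi$, and then continues by (1). A *statistic* is a function of the grid path and of independent auxiliary randomness.

For a statistic $w$, let $V_\lambda$ be its mean over a rollout. This is the conditional expectation of $w$ under $Q$, given the path up to time $\lambda$. Our statistics are bounded or have polynomial growth.

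Within a cell, $V$ is a Gaussian convolution in the variable $y(\lambda)$. It is therefore smooth, and it solves $\partial_\lambda V+m_j\cdot\nabla V+\frac12\Delta V=0$. Differentiating the Gaussian kernel and applying Itô's formula give

$$\nabla V_\lambda=\mathbb E[w\xi\mid\text{state}]/\sqrt r,\qquad dV_\lambda=\langle\nabla V_\lambda,\;dy-m_j\,d\lambda\rangle. \tag{6}$$

By martingale convergence and continuity of the path, $V_\lambda\to V_{\lambda_{j+1}}$ as $\lambda\uparrow\lambda_{j+1}$. This holds almost surely under $Q$, and hence under $P_x$.

The next lemma turns a rule that reads the whole state into an ordinary denoiser.

**Lemma A.1.** *Let $b_\lambda\in\mathbb R^d$ be a randomized function of the state, and let $\Pi$ be the projection onto the ball of radius $R$. There is a denoiser $m^+$, using one evaluation of $b$ and $O(nd)$ other operations, such that for every $|x|\le R$,*

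$$\mathcal R(m^+,x)\le\frac{hR^2}2+\frac12\int_0^\Lambda\mathbb E_{P_x}|\Pi b_\lambda-x|^2\,d\lambda .$$

*Proof.* Set $m_0^+=0$, which contributes at most $hR^2/2$. To evaluate $m^+_{j+1}(y)$, draw $\lambda$ uniformly from $[\lambda_j,\lambda_{j+1})$. Draw the state at time $\lambda$ from a Brownian bridge that ends at $y$ at time $\lambda_{j+1}$, and output $\Pi b_\lambda$.

Under $P_x$, the past given $y_{j+1}$ is exactly this bridge. So term $j+1$ of the risk equals the contribution of cell $j$ to the integral. The last cell is unused, and its contribution is nonnegative. ∎

### A.2 Every Test Lowers the Loss

**Lemma A.2.** *Let $T$ be a statistic with $|T|\le b$. There is a denoiser $m^+$, using $M$ rollouts and $M$ evaluations of $T$, such that for every $|x|\le R$,*

$$\mathcal R(m^+,x)\le\mathcal R(m,x)-\big(\mathbb E_{P_x}T-\log\mathbb E_Qe^T\big)+\frac{hR^2}2+4Re^{2b}\sqrt{\frac{n\Lambda d}{M}} .$$

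*Proof.* Take $w=e^T$ and $a_\lambda=\nabla V_\lambda/V_\lambda$. By (6), the drift of $\log V_\lambda$ under $P_x$ is

$$\langle a_\lambda,x-m_j\rangle-\tfrac12|a_\lambda|^2=\tfrac12|m_j-x|^2-\tfrac12|m_j+a_\lambda-x|^2 .$$

Integrate over $[\lambda_j,\lambda_{j+1}-r_0]$, where $a_\lambda$ is bounded, and take expectations. Let $r_0\downarrow0$, using bounded convergence for $\log V$ and monotone convergence for the squares. Summing over cells gives

$$\frac12\int_0^\Lambda\mathbb E_{P_x}|m_j+a_\lambda-x|^2d\lambda=\mathcal R(m,x)-\big(\mathbb E_{P_x}\log V_\Lambda-\log V_0\big). \tag{7}$$

Here $V_0=\mathbb E_Qe^T$. Jensen's inequality over the auxiliary randomness gives $\mathbb E_{P_x}\log V_\Lambda\ge\mathbb E_{P_x}T$.

It remains to estimate $a_\lambda$. Condition on the state and put $\bar\xi=\mathbb E[w\xi]/\mathbb Ew$, so that $a_\lambda=\bar\xi/\sqrt r$. From $M$ independent rollouts $(w^{(i)},\xi^{(i)})$, form

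$$\hat a_\lambda=\frac{\sum_iw^{(i)}\xi^{(i)}}{\sqrt r\sum_iw^{(i)}}.$$

The vectors $w^{(i)}(\xi^{(i)}-\bar\xi)$ are independent and centered. Since $\bar\xi$ minimizes $\mathbb E[w|\xi-\cdot|^2]$,

$$\mathbb E\big[w^2|\xi-\bar\xi|^2\big]\le e^b\,\mathbb E\big[w|\xi|^2\big]\le e^{2b}d .$$

Also $\sum_iw^{(i)}\ge Me^{-b}$. Hence $\mathbb E|\hat a_\lambda-a_\lambda|\le e^{2b}\sqrt{d/(rM)}$.

The projection $\Pi$ is a contraction that fixes $x$, so

$$|\Pi(m_j+\hat a_\lambda)-x|^2\le|m_j+a_\lambda-x|^2+4R\,|\hat a_\lambda-a_\lambda| .$$

Apply Lemma A.1 to $m_j+\hat a_\lambda$. The claim follows from (7) and $\int_0^hr^{-1/2}dr=2\sqrt h$. ∎

For a differentiable statistic, let $g_\lambda$ be the gradient in $y(\lambda)$ of its value on a single rollout. The history $y_0,\dots,y_j$ and all random draws are held fixed.

**Lemma A.3.** *Let the $m_j$ be $C^1$ and Lipschitz. Let $T$ be a $C^1$ statistic with Gaussian auxiliary randomness, such that $T$ and its gradient have polynomial growth. Suppose $\int_0^\Lambda\mathbb E_P|g_\lambda|^2d\lambda\le G^2$. Then some denoiser using one evaluation of $m$ and one of $g$ satisfies*

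$$\mathcal L_p(m^+)\le\mathcal L_p(m)-\frac{(\mathbb E_PT-\mathbb E_QT)^2}{2G^2}+\frac{hR^2}2 .$$

*Proof.* Take $w=T$. Differentiating under the expectation gives $\nabla V_\lambda=\mathbb E[g_\lambda\mid\text{state}]$. The rollout noise is independent of $x_0$, so (6) yields

$$\gamma:=\mathbb E_PT-\mathbb E_QT=\int_0^\Lambda\mathbb E\langle g_\lambda,\,x_0-m_j\rangle\,d\lambda .$$

For every real $\kappa$, it follows that

$$\frac12\int_0^\Lambda\mathbb E|m_j+\kappa g_\lambda-x_0|^2d\lambda\le\mathcal L_p(m)-\kappa\gamma+\frac{\kappa^2G^2}2.$$

Take $\kappa=\gamma/G^2$ and apply Lemma A.1. ∎

### A.3 Moment Bounds

**Lemma A.4.** *Let $A_i$ be matrices determined by the path up to step $i$, with $\|A_i\|_{\rm op}\le\alpha$. Put $U=\sum_iA_i(y_{i+1}-y_i)$.*

- *If the steps in the sum follow (1), then $\|U\|_2\le\alpha(\Lambda R+\sqrt{\Lambda d})$.*
- *If the path is a bridge to a fixed $y$, then $\|U\|_2\le\alpha(|y|+3\sqrt{\Lambda d})$.*

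*Proof.* In both cases, each increment is its conditional mean plus a centered Gaussian with covariance at most $hI$. The centered terms are orthogonal, and contribute at most $\alpha\sqrt{\Lambda d}$.

Under (1), the conditional means have total length at most $\Lambda R$.

For the bridge, write $y_i=(i/n)y+\beta_i$, where $\mathbb E|\beta_i|^2\le dh(n-i)$. The conditional mean of the increment is $y/n-\beta_i/(n-i)$. The $L^2$ norms of these means sum to at most

$$|y|+\sqrt{dh}\sum_{i<n}(n-i)^{-1/2}\le|y|+2\sqrt{\Lambda d}.\qquad ∎$$

Applying the lemma to (2) gives

$$\|\log Z\|_2\le CB\quad\text{under }Q\text{, and under }P^\nu\text{ whenever }\|y_n\|_2\le\Lambda R+\sqrt{\Lambda d}. \tag{8}$$

This covers $P$ and $P^q$.

**Lemma A.5.** *Let $U,U'$ be real random variables with $\|U\|_2,\|U'\|_2\le\beta$. If $|\Pr(U>s)-\Pr(U'>s)|\le\varepsilon$ for all $s$, then $|\mathbb EU-\mathbb EU'|\le2\beta\sqrt\varepsilon$.*

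*Proof.* After clipping to $[-c,c]$, the means differ by at most $2c\varepsilon$. Clipping moves each mean by at most $\beta^2/(4c)$, because $(|s|-c)_+\le s^2/(4c)$. Optimize over $c$. ∎

### A.4 Complete Class Theorem

*Proof of Theorem 1.* Let $S$ be the law of the pair $(\omega,\omega')$ in (4), and let $S'$ be the law of the swapped pair. Let $S_0$ be the law of two conditionally independent bridges to a common $\mathcal N(0,\Lambda I)$ endpoint. Then $S_0$ is invariant under swapping. With respect to it, $S$ and $S'$ have densities $Z=Z(\omega)$ and $Z'=Z(\omega')$.

Symmetrizing gives, for any integrable $F(\ell)$,

$$\mathbb E_SF(\ell)=\int\frac{ZF(\ell)+Z'F(-\ell)}2\,dS_0=\mathbb E_S\,\frac{e^{\ell/2}F(\ell)+e^{-\ell/2}F(-\ell)}{2\cosh(\ell/2)} . \tag{9}$$

(a) We have $\operatorname{sech}(\ell/2)=2\sqrt{ZZ'}/(Z+Z')$, so (9) gives $\iota(m)=H^2(S,S')$. The first marginals of $S$ and $S'$ are $Q$ and $P^q$. Data processing proves the lower bound.

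For the upper bound, append a fresh bridge to a path drawn from $P^\nu$, and call the resulting law $S_\nu$. It is invariant under swapping, and $H(S,S_\nu)=H(Q,P^\nu)$. The triangle inequality gives $H(S,S')\le2H(Q,P^\nu)$.

(b) Let $b=\log(8/\eta)$. Put $s=\ell/2$, and let $c$ be $s$ clipped to $[-b,b]$. We use the statistic $T=-c$, with the fresh bridge as auxiliary randomness.

Under every $P_x$ the two paths are exchangeable, and $T$ changes sign when they are swapped. Therefore $\mathbb E_{P_x}T=0$. Under $Q$, identity (9) gives

$$\mathbb E_Qe^T=\mathbb E_S\frac{\cosh(s-c)}{\cosh s}.$$

If $|s|\le b$, the ratio equals $\operatorname{sech}s$. Otherwise it is at most $\operatorname{sech}b\le\eta/4$, because $\cosh s\ge\cosh(|s|-b)\cosh b$. Thus

$$-\log\mathbb E_Qe^T\ge1-\mathbb E_Qe^T\ge\iota(m)-\eta/4 .$$

Apply Lemma A.2 with $M=\lceil2^{17}n^2d/\eta^5\rceil$. Since $\Lambda R^2\le n\eta/2$, its two error terms are at most $\eta/4$ and $\eta/2$. A rollout and an evaluation of $T$ together make at most $3n$ calls to $m$. ∎

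### A.5 Main Theorem

We first record two inequalities that hold for every deterministic denoiser.

The law $P^q$ is Markov. For any $\mu$, we have $\mathrm{KL}(\mu\|\mathcal N(a,hI))\ge|\mathrm{mean}(\mu)-a|^2/(2h)$. The chain rule, data processing and the swap symmetry therefore give

$$\mathcal E_q(m)\le\mathrm{KL}(P^q\|Q)\le\mathrm{KL}(S'\|S)=\mathrm{KL}(S\|S')=\mathbb E_S\ell . \tag{10}$$

Next, let $\gamma_\Lambda=\mathcal N(0,\Lambda I)$ and $U=|y_n|^2/(2\Lambda)-\log Z$. Data processing gives $\mathrm{KL}(q\|\gamma_\Lambda)\le\mathbb E_Q\log Z$. Since $P$ and $\mathbb W$ have the same bridges,

$$\mathrm{KL}(p_\Lambda\|\gamma_\Lambda)=\mathrm{KL}(P\|\mathbb W)=\mathrm{KL}(P\|Q)+\mathbb E_P\log Z\ge\mathbb E_P\log Z .$$

Now $\mathrm{Ent}(\nu)=\mathbb E_\nu|y|^2/(2\Lambda)-\mathrm{KL}(\nu\|\gamma_\Lambda)+\frac d2\log(2\pi\Lambda)$. Hence

$$\mathrm{Ent}(p_\Lambda)-\mathrm{Ent}(q)\le\mathbb E_PU-\mathbb E_QU . \tag{11}$$

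*Proof of Theorem 2.* (a) We prove the bound for every $[0,1]$-valued statistic $D$ of the whole path that has size $O(nN)$.

Let $\varepsilon=\mathbb E_PD-\mathbb E_QD$ and $T=4\varepsilon(D-\frac12)$. Then $|T|\le2\le\log(8/\eta)$. Hoeffding's lemma gives

$$\mathbb E_PT-\log\mathbb E_Qe^T\ge4\varepsilon^2-2\varepsilon^2=2\varepsilon^2 .$$

Apply Lemma A.2 with the same $b$ and $M$ as before, and average over $x\sim p$. The resulting denoiser has size $O(nMN)\le KN$ and loss at most $\mathcal L_p(m)-2\varepsilon^2+\eta$. Hence $2\varepsilon^2\le\delta$.

(b) The denoiser in Theorem 1(b) has size at most $KN$, so $\iota(m)\le\delta$. Theorem 1(a) then gives the Hellinger bound.

By (9), $\mathbb E_S\ell=\mathbb E_S[\ell\tanh(\ell/2)]$. For $\ell\ne0$,

$$\frac{\ell\tanh(\ell/2)}{1-\operatorname{sech}(\ell/2)}=|\ell|\coth(|\ell|/4)\le|\ell|+4 .$$

Cauchy–Schwarz and (8) yield $\mathbb E_S\ell\le(\|\ell\|_2+4)\sqrt{\iota(m)}\le CB\sqrt\delta$. Now apply (10).

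(c) By (8) and Gaussian moment bounds, $\|U\|_2\le CB$ under both $P$ and $Q$. Each indicator $\mathbf 1\{U>s\}$ is a statistic covered by the proof of (a). Apply Lemma A.5 and (11).

(d) Call the second denoiser $\tilde m$ and its path law $\tilde Q$. Let

$$T=\frac h2\sum_j|m_j-\tilde m_j|^2\in[0,2\Lambda R^2].$$

The denoiser $(m+\tilde m)/2$ has size at most $KN$ and loss

$$\tfrac12\big(\mathcal L_p(m)+\mathcal L_p(\tilde m)\big)-\tfrac14\mathbb E_PT.$$

Thus $\mathbb E_PT\le4\delta$. Applying the path version of (a) to $T/(2\Lambda R^2)$ gives

$$\mathrm{KL}(q\|\tilde q)\le\mathrm{KL}(Q\|\tilde Q)=\mathbb E_QT\le4\delta+2\Lambda R^2\sqrt{\delta/2}\le CB\sqrt\delta .\qquad ∎$$

*Proof of Proposition 3.* Let $\tilde m$ be a deterministic denoiser of size $N'$, with density $\tilde Z$ as in (2). Put $T=\log\tilde Z-\log Z$. Conditioning each increment on $y_j$ gives

$$\mathbb E_{P^\nu}T=\mathcal E_\nu(m)-\mathcal E_\nu(\tilde m)\le\mathcal E_\nu(m),\qquad \mathbb E_PT=\mathcal L_p(m)-\mathcal L_p(\tilde m).$$

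Given $y$, a discriminator of size $CnN'$ can draw a bridge to $y$ and output $\mathbf 1\{T>s\}$. By (8) and Lemma A.5, the two means of $T$ differ by at most $CB\sqrt\varepsilon$. Take the supremum over $\tilde m$. ∎

*Proof of Corollary 4.* By induction, $Y_1,\dots,Y_j$ determine $\xi_0,\dots,\xi_{j-1}$. Given them, $Y_{j+1}$ has law $\mathcal N(Y_j+hF_j,hI)$. The chain rule gives $\mathrm{KL}(\mathrm{Law}(Y)\|Q)=\tau$. By Pinsker's inequality and Theorem 2(a), the advantage of $D$ is at most $\sqrt{\delta/2}+\sqrt{\tau/2}\le\sqrt{\delta+\tau}$. ∎

### A.6 Lipschitz Denoisers

*Proof of Theorem 5.* Below, $A$ denotes constants depending only on $L$ and $\Lambda$. We apply Lemma A.3 to the three statistics $D(y_n)$, $\ell$ and $U$. In $\ell$, the fresh bridge is written as $y_i'=(i/n)y_n+\beta_i$, where $\beta$ is an independent bridge to $0$.

By backpropagation, each resulting denoiser has size at most $CnN$. Since $R^2=d$, Lemma A.3 gives, for each of the three statistics,

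$$|\mathbb E_PT-\mathbb E_QT|\le G\sqrt{2\delta d}. \tag{12}$$

To bound $G$, consider a rollout from cell $j$. For $i>j$, the Jacobians $J_i=\partial y_i/\partial y(\lambda)$ satisfy

$$J_{j+1}=I,\qquad J_{i+1}=(I+h\nabla m_i)J_i.$$

Hence $\|J_i\|_{\rm op}\le e^{L\Lambda}$. The drift has norm at most $\sqrt d$ both before and after time $\lambda$, so $\|y_n\|_2\le A\sqrt d$. There are four gradients to bound.

1. The gradient of $D(y_n)$ is $J_n^\top\nabla D$. Its norm is at most $e^{L\Lambda}$.

2. The gradient of $|y_n|^2/(2\Lambda)$ is $J_n^\top y_n/\Lambda$. Its $L^2$ norm is at most $A\sqrt d$.

3. In $\log Z(\omega)$, the terms with $i<j$ are fixed, and those with $i>j$ equal $\frac h2|m_i|^2+\sqrt h\langle m_i,\xi_i\rangle$. The gradient is therefore
$$m_j+\sum_{i>j}J_i^\top\nabla m_i^\top(y_{i+1}-y_i).$$
By Lemma A.4, its $L^2$ norm is at most $A\sqrt d$.

4. The gradient of $\log Z(\omega')$ is
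$$J_n^\top\sum_{i<n}\Big(\frac{m_i(y_i')}n+\frac in\nabla m_i(y_i')^\top\big(y'_{i+1}-y'_i-h\,m_i(y_i')\big)\Big).$$
Condition on $\omega$ and use the bridge case of Lemma A.4. The $L^2$ norm is again at most $A\sqrt d$.

So we may take $G=A$ for $D$, and $G=A\sqrt d$ for $\ell$ and $U$, uniformly in $n$. Exchangeability gives $\mathbb E_P\ell=0$. The three claims follow from (10), (11) and (12). ∎

### A.7 FID Bound

We use two standard facts. First, $\sqrt{\mathrm{FID}_\phi}$ satisfies the triangle inequality and is at most the $L^2$ distance of any coupling of the features (Gelbrich, 1990). Second, for feature means $\mu_0,\mu_1$ and covariances $\Sigma_0,\Sigma_1$,

$$\mathrm{FID}_\phi=|\mu_1-\mu_0|^2+\sup_{\Gamma\succ0}\operatorname{tr}\big((I-\Gamma)\Sigma_0+(I-\Gamma^{-1})\Sigma_1\big). \tag{13}$$

This follows from the variational formula for fidelity (Watrous, 2018, Section 3.2), which holds for all positive semidefinite matrices:

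$$2\operatorname{tr}\big(\Sigma_0^{1/2}\Sigma_1\Sigma_0^{1/2}\big)^{1/2}=\inf_{\Gamma\succ0}\operatorname{tr}\big(\Gamma\Sigma_0+\Gamma^{-1}\Sigma_1\big).$$

*Proof of Theorem 6.* Write $u=u_\theta$ and $\Delta=\mathcal L_{\rm FM}(u)-\mathcal L^*_{\rm FM}(CnN)\ge0$. Let $\tau$ be the first term of (5).

**A curve from data to samples.** Put $t_j=j/n$. Define Euler maps by $\Psi_0=\mathrm{id}$ and

$$\Psi_t(x)=\Psi_{t_j}\big(x-(t-t_j)u(x,t)\big),\qquad t\in(t_j,t_{j+1}].$$

They are $e^L$-Lipschitz in $x$ and continuous in $t$. Differentiation within a cell gives

$$\partial_t\Psi_t+\nabla\Psi_t\,u=-(t-t_j)\,\nabla\Psi_{t_j}\big(x-(t-t_j)u\big)\,\big(\partial_tu+\nabla u\,u\big).$$

Regularity gives $|\partial_tu+\nabla u\,u|\le L^2(\sqrt d+|x|)$, and we have $\|x_t\|_2\le\sqrt d$. So the features $Y_t=\phi(\Psi_t(x_t))$ satisfy

$$\dot Y_t=\nabla(\phi\circ\Psi_t)(x_t)\,\big(v-u(x_t,t)\big)+e_t,\qquad\|e_t\|_2\le \bar e:=2L^2e^L\sqrt d/n. \tag{14}$$

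The endpoints are $Y_0=\phi(x_0)$ and $Y_1=\phi(\Psi_1(x_1))$. Let $\mu_0,\mu_1$ and $\Sigma_0,\Sigma_1$ be their means and covariances.

**A quadratic test.** Fix $\Gamma\succ0$. Put

$$b=\mu_1-\mu_0,\qquad\mu_t=\mu_0+tb,\qquad A_t=(\Gamma-I)\big(I+t(\Gamma-I)\big)^{-1},$$

and define

$$g_t(y)=\langle b,y-\mu_t\rangle+\tfrac t2|b|^2+\tfrac12\langle y-\mu_t,A_t(y-\mu_t)\rangle .$$

Since $\dot A_t=-A_t^2$, we have $\partial_tg_t=-\frac12|\nabla g_t|^2$. The value of the right side of (13) at $\Gamma$ is

$$F_\Gamma=2\,\mathbb E\big[g_1(Y_1)-g_0(Y_0)\big]=2\int_0^1\mathbb E\langle\nabla g_t(Y_t),\dot Y_t\rangle\,dt-G^2, \tag{15}$$

where $G^2=\int_0^1\mathbb E|\nabla g_t(Y_t)|^2dt$. All integrands grow at most quadratically in $(x_0,x_1)$, so they are integrable.

**The test lowers the loss.** Let $c(x,t)=\nabla_x\,[g_t(\phi(\Psi_t(x)))]$. Then $\int_0^1\mathbb E|c(x_t,t)|^2dt\le e^{2L}G^2$.

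The matrices $A_t$ share an eigenbasis, so $\nabla g_t$ has size $O(k^2)$ as a network in $(y,t)$. By backpropagation, $u+\kappa c$ has size at most $CnN$ for every real $\kappa$. Its loss is therefore at least $\mathcal L_{\rm FM}(u)-\Delta$. Expanding the square and optimizing over $\kappa$ gives

$$\int_0^1\mathbb E\langle c(x_t,t),\,v-u(x_t,t)\rangle\,dt\le e^LG\sqrt\Delta .$$

Combining this with (14) and (15),

$$F_\Gamma\le2G\big(e^L\sqrt\Delta+\bar e\big)-G^2\le\big(e^L\sqrt\Delta+\bar e\big)^2 .$$

Taking the supremum over $\Gamma$ shows that $\sqrt{\mathrm{FID}_\phi(p,\Psi_1)}\le e^L\sqrt\Delta+\bar e$.

**Passing to one step.** Let $z_t$ solve $\dot z_t=u(z_t,t)$ with $z_1=x_1$. Grönwall's inequality gives

$$\|G_\theta(x_1)-z_0\|_2\le e^L\sqrt\tau,\qquad \sqrt d+|z_t|\le e^L(\sqrt d+|x_1|).$$

Each Euler step from a point of this trajectory has error at most $L^2e^L(\sqrt d+|x_1|)/(2n^2)$. Later steps amplify it by at most $e^L$. Hence $\|\Psi_1(x_1)-z_0\|_2\le L^2e^{2L}\sqrt d/n$.

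The triangle inequality now yields

$$\sqrt{\mathrm{FID}_\phi(p,G_\theta)}\le e^L\big(\sqrt\Delta+\sqrt\tau\big)+3L^2e^{2L}\sqrt d/n .$$

Finally, $\sqrt\Delta+\sqrt\tau\le\sqrt{2(\Delta+\tau)}$, and $\Delta+\tau=\mathcal L_{\rm TVM}(\theta)-\mathcal L^*_{\rm FM}(CnN)$. ∎

*Proof of Corollary 7.* Put

$$\delta=e^{-2L}\varepsilon/16,\qquad n=\lceil6L^2e^{2L}/\sqrt\varepsilon\rceil,\qquad r=\lceil\log_2(Cn)\rceil.$$

The sequence $a_i=\mathcal L^*_{\rm FM}(2^id)$ is nonnegative and nonincreasing. The zero network shows that $a_0\le2d$. Therefore $\sum_{i\ge0}(a_i-a_{i+r})\le2rd$, and at most $2r/\delta$ indices satisfy $a_i-a_{i+r}>\delta d$. This is the stated number of exceptions.

At every other size, the hypothesis gives $\mathcal L_{\rm TVM}(\theta)-\mathcal L_{\rm FM}^*(CnN)\le2\delta d$. Each of the two terms in Theorem 6 is then at most $\frac12\sqrt{\varepsilon d}$. ∎
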